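# Limits of Processor-Aware Cache-Oblivious Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Gao gave processor-aware but cache-oblivious (PACO) algorithms for several problems on $p$ processors with private caches. We determine what ignorance of the cache size must cost for three of these problems. Our results concern schedules with linear speedup that evaluate the standard recurrences on indivisible words, for inputs that are large relative to $p$ and the line size. Recomputation is allowed.

For the longest common subsequence (LCS) recurrence on sequences of lengths $n\le m$, every such schedule incurs, at some cache size, $\Omega(\sqrt{\min\{p,m/n\}})$ times the misses of the best cache-aware schedule. So for very unequal lengths there is no optimal PACO algorithm. For classic $n\times n$ matrix multiplication and the 1D problem, optimality is possible but requires space. With $S$ words for output and partial results, the unavoidable factors are $\Omega((p^{1/3}n^2/S)^{1/6})$ and $\Omega((p^{1/2}n/S)^{1/2})$, while cache-aware algorithms are optimal in place. In particular, the space of Tang and Gao's matrix multiplication cannot be reduced asymptotically without extra misses. We give cache-oblivious algorithms that match all three bounds for arbitrary $p$.

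## I. Introduction

Frigo et al. [1] showed that a sequential algorithm can be optimal for every cache size without knowing that size. Ballard et al. [2] asked how far this extends to other architectures. Tang and Gao [3] approached the question with PACO algorithms, which use the processor number $p$ but neither the cache size $Z$ nor the line size $L$. Within a certain range, their algorithms have linear speedup and asymptotically no more misses in total than the best sequential algorithm.

Two features of their results look incidental. Their LCS algorithm takes the two sequences to have equal length, as a simplification. Their matrix multiplication (MM) and 1D algorithms allocate temporary space that exceeds the output size by a factor polynomial in $p$. We show that neither feature can be removed without extra misses, although a cache-aware algorithm needs neither.

| Problem | Size assumption | Cache-aware optimum | Price of cache-obliviousness |
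|---|---|---|---|
| LCS (Theorem 2) | $m\ge n\ge pZ_0$ | $\Theta\big(\frac{nm}{LZ}+\frac{m+pn}{L}\big)$ | $\Theta\big(\sqrt{\min\{p,m/n\}}\big)$, with unlimited space |
| MM (Theorem 3) | $n^2\ge pZ_0$ | $\Theta\big(\frac{n^3}{L\sqrt Z}+\frac{p^{1/3}n^2}{L}\big)$, in place | $\Theta\big(1+(p^{1/3}n^2/S)^{1/6}\big)$, for $S\ge n^2$ |
| 1D (Theorem 4) | $n\ge p^{3/2}Z_0$ | $\Theta\big(\frac{n^2}{LZ}+\frac{p^{1/2}n}{L}\big)$, in place | $\Theta\big(1+(p^{1/2}n/S)^{1/2}\big)$, for $S\ge n$ |

*Table I. Main results, for schedules with linear speedup. $Z_0=\Theta(L^2)$ is the smallest cache size considered and $S$ is the space. The price is the least factor by which one schedule can approximate the cache-aware optimum at all cache sizes.*

**Contributions (Table I):** We prove one lower bound that covers all three problems (Theorem 1). Informally, a parallel schedule that is cache-efficient at every size up to $Z^*$ must keep $\Omega(pZ^*)$ partial results alive at once, as many as all the caches hold together. MM and 1D can create more partial results by splitting their sums, which costs space. In place, they lose factors of $\Theta(p^{1/18})$ and $\Theta(p^{1/4})$. The LCS recurrence has only one partial result per row, so space does not help it.

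We match the lower bound with pipelined algorithms. We also determine the range in which LCS has $O(nm/(LZ))$ misses. It is $Z=O(n/p)$ for a PACO algorithm and $Z=O(\min\{n,m/p\})$ for a cache-aware one. These differ by a factor of up to $p$.

The separations need no shared cache. They hold for tall caches, and even if the algorithm knows $L$. We know of no earlier separation of this kind for these problems.

## II. Models

We use the ideal distributed cache model of Frigo and Strumpen [4], as does [3]. Each of $p$ processors has a private cache of $Z$ words, with lines of $L$ words and optimal replacement. Caches start empty. A processor reads and writes only words in its own cache, and a value produced elsewhere reaches it only through a miss. As in [3], we ignore false sharing. We write $Q(Z)$ for the misses summed over all processors, which is $Q_p^{\Sigma}$ in [3].

Tang and Gao charge every task for a cold cache. We let a cache keep its contents while its processor waits for another. Our lower bounds hold under either convention, but our algorithms rely on the second.

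**Problems:** Every input and every computed value is an indivisible word, which may be copied freely.

- *LCS.* The inputs are $U_1,\dots,U_n$ and $V_1,\dots,V_m$, with $n\le m$. An operation evaluates a cell $X_{i,j}$ from $X_{i,j-1}$, $X_{i-1,j}$, $X_{i-1,j-1}$, $U_i$ and $V_j$. Row 0 and column 0 are constant, and the output is $X_{n,m}$. The work is $W=nm$.
- *MM.* The outputs are $C_{ij}=\bigoplus_l A_{il}\otimes B_{lj}$ over a semiring, where $A$ is $n\times k$ and $B$ is $k\times m$. There are $W=nmk$ terms.
- *1D.* Given $D[0]$, the outputs are $D[j]=\min_{0\le i<j}\{D[i]+w(i,j)\}$ for $1\le j\le n$, where $n\ge2$ and $w$ needs no memory access. There are $W=n(n+1)/2$ terms.

In MM and 1D, an operation either evaluates a term and optionally adds it to a partial result of its output, or adds two partial results of the same output. A result is final when it includes every term of its output. The order of summation is free. In all three problems, values may be recomputed.

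**Schedules:** A *schedule* gives each operation a processor and a step in $\{1,\dots,T\}$. A processor performs at most one operation per step, and operands come from earlier steps. Thus $T$ is the work along a critical path, and misses are counted separately, as in [3].

Fix any constant $c>1$. A schedule is *fast* if $T\le cW/p$. Hidden constants may depend on $c$ and on nothing else.

For MM and 1D, a schedule has *space* $S$ if at most $S$ computed values are alive after any step. A value is alive from its production until its last use, and outputs stay alive to the end. Inputs are not counted, and copies of a value count once. So the space is at most the output size plus the temporary space. An algorithm is *in place* if it keeps partial results only in the output array. For LCS we do not restrict space, and we set $S=n$ in the general statements below.

**Price of cache-obliviousness:** We consider tall caches, $Z\ge Z_0=\kappa L^2$, where $\kappa$ is a sufficiently large constant. Let $\mathrm{OPT}(Z)$ be the least $Q(Z)$ over all fast schedules, with any amount of space. This is the cache-aware optimum.

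A cache-oblivious algorithm uses the same schedule for every $Z$. This excludes runtimes that reassign work according to the timing of misses. The *ratio* of a schedule is $\sup_{Z\ge Z_0}Q(Z)/\mathrm{OPT}(Z)$. The *price* is the least ratio of a fast schedule within the allowed space, so it is at least 1.

Our lower bounds let the schedule depend on $L$, and let the layout depend on both $Z$ and $L$. Our oblivious algorithms use neither parameter.

## III. Lower Bounds and Matching Algorithms

**General idea:** To use a cache of size $Z$ well, a processor must combine the data it holds with about $Z$ partial results. At any moment only $S/p$ of these are available per processor. If $Z$ is much larger than $S/p$, partial results must therefore circulate among the processors at a rate set by $Z$. This traffic remains when the same schedule runs with a larger cache, and there it is too expensive.

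We write
$$(\alpha,\beta)=(1,2)\ \text{ for LCS and 1D},\qquad (\alpha,\beta)=(1/2,\,6)\ \text{ for MM}.$$
In both cases $\alpha\beta=1+1/\alpha$, and the leading term of the sequential cache complexity is $W/(LZ^\alpha)$.

### A. General lower bound

Fix a fast schedule. We select a forest of its operations, with edges directed from an operand (the child) to an operation that uses it (the parent).

For LCS, choose one evaluation of $X_{i,m}$ for each row $i$, and follow left operands back to column 1. This gives $n$ disjoint paths with one evaluation of each cell. *Mark* all their nodes.

For MM and 1D, take the operation that produces an output, together with all its ancestors through partial results of that output. Keep one outgoing edge of each ancestor within this set. This gives one tree per output, and the trees are disjoint. For MM, mark one evaluation of each term. For 1D, do so only for the terms $D[i]+w(i,j)$ with $i\ge n/2$, which number at least $(n^2-1)/8\ge W/8$.

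The *sources* of a marked node are $V_j$ for LCS, the two matrix entries for MM, and $D[i]$ for 1D. A *handoff* is a forest edge whose ends run on different processors. Let $H$ be the number of handoffs. A node is *open* after a step if it has been executed and it is either a root or its parent has not been executed. We use three facts.

1. At most $S$ nodes are open after any step. For LCS each path has at most one open node. For MM and 1D the value of an open node is alive.
2. $H\le LQ(Z)$ for every $Z$. Different handoffs move different values, and a miss fetches at most $L$ values.
3. There are at most $LQ(Z)$ trees, because every $U_i$ must be read (LCS) or every output word must be written (MM, 1D).

For an integer $\tau\ge1$, cut the steps into $K=\lceil T/\tau\rceil$ *windows* of at most $\tau$ steps. A *segment* $e$ is the activity of one processor in one window. Let $u_e$ be its number of marked nodes. Let $x_e$ be the number of distinct sources of these nodes, and $r_e$ the number of trees that they meet.

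Segment arguments go back to Hong and Kung [8] and Irony et al. [9]. Our addition is part (c) below, which uses the fact that all processors share the same windows.

**Lemma 1.** *Let $\gamma=2c+1$ and $Y=p(K-1)Z+\gamma LQ(Z)$. Then*

*(a)* $\sum_e x_e\le Y$;

*(b)* $\sum_e r_e\le Y$;

*(c)* $\sum_e r_e\le KS+H$;

*(d)* $(W/8)^{1+\alpha}\le\big(\sum_e x_e\big)\big(\tau\sum_e r_e\big)^{\alpha}$.

*Proof.* (a) For LCS and MM, a source is an input. It is in the cache when the segment starts, or it is fetched during the segment. Since caches start empty, $\sum x_e\le p(K-1)Z+LQ(Z)$.

For 1D, the same count covers each source $D[i]$ for which some partial or final result is present at the start of the segment or fetched during it. For any other source $D[i]$, the segment itself evaluates all $i\ge n/2$ terms of $D[i]$. The schedule has at most $pT\le cn^2$ operations, so this happens for at most $2cn$ pairs $(e,i)$. By Fact 3, $2cn\le 2cLQ(Z)$.

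(b) For each tree counted in $r_e$, take its last node in $e$. Either this node is a root, or its parent lies outside $e$. In the second case its value is fetched by some miss, or it is in the processor's cache when the next window starts. By Fact 3, the three possibilities account for at most $LQ(Z)$, $LQ(Z)$ and $p(K-1)Z$ nodes.

(c) Restrict the forest to the nodes executed in one window. The root of each resulting component is open at the end of the window, so there are at most $S$ components. Now delete the handoffs inside the window. Each deletion adds one component. Every remaining component lies in one tree and runs on one processor. So the sum of $r_e$ over the window is at most $S$ plus the number of deleted edges. Sum over the windows.

(d) We have $u_e\le x_er_e^\alpha$. For LCS and 1D this holds because a marked node is determined by its source and its tree. For MM it follows from the Loomis–Whitney inequality [12], which says that the squared size of a finite subset of $\mathbb Z^3$ is at most the product of the sizes of its three planar projections. Also $u_e\le\tau$, so $u_e^{1+\alpha}\le x_e(\tau r_e)^\alpha$. Hölder's inequality gives
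$$\frac W8\le\sum_e u_e\le\Big(\sum_e x_e\Big)^{\frac1{1+\alpha}}\Big(\tau\sum_e r_e\Big)^{\frac\alpha{1+\alpha}}.\qquad\blacksquare$$

Let $h=S/p$ and $\epsilon=1/(128(c+2)(3c+2))$. The next lemma says that, over a long range of cache sizes, a schedule with few handoffs does no better than the sequential bound for size $h$.

**Lemma 2.** *Suppose $h\ge1$, $1\le b\le W/S$ and $H\le W/b$. Then*
$$Q(Z)\ge\frac{\epsilon W}{Lh^{\alpha}}\qquad\text{for all } Z\le\epsilon\,b\,h^{1-\alpha}.$$

*Proof.* Take $\tau=\lceil hb\rceil\le 2hb$. Then $K\le cW/(Sb)+1\le(c+1)W/(Sb)$. It follows that
$$\tau(KS+H)\le 2(c+2)hW,\qquad pKZ\le(c+1)\,\epsilon W/h^\alpha .$$
Parts (a), (c) and (d) of Lemma 1 give
$$Y\ge\frac{(W/8)^{1+\alpha}}{(2(c+2)hW)^\alpha}\ge\frac{W}{128(c+2)h^\alpha}=(3c+2)\frac{\epsilon W}{h^\alpha}.$$
Subtracting the bound on $pKZ$ leaves $\gamma LQ(Z)\ge(2c+1)\epsilon W/h^\alpha$. ∎

**Theorem 1.** *Consider LCS, MM or 1D. Suppose $S\ge pZ_0$, $p(Z^*)^{1+\alpha}\le W$, and*
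$$\rho:=\frac\epsilon2\Big(\frac{pZ^*}{S}\Big)^{1/\beta}\ge1 .$$
*There is a size $Z_1\in[Z_0,Z^*]$, independent of the schedule, such that every fast schedule with space $S$ has $Q(Z)>\rho W/(LZ^\alpha)$ at $Z=Z_1$ or at $Z=Z^*$. For LCS this holds for every fast schedule, with $S=n$.*

*Proof.* Put $b=(Z^*)^\alpha/\rho$ and $Z_1=\epsilon bh^{1-\alpha}$. Since $Z^*/h=(2\rho/\epsilon)^\beta$,
$$\frac{Z_1}{h}=\frac\epsilon\rho\Big(\frac{2\rho}{\epsilon}\Big)^{1+1/\alpha}=2\Big(\frac{2\rho}\epsilon\Big)^{1/\alpha}.$$
Hence $Z_1\ge h\ge Z_0$, which also gives $b\ge1$. From $h\le Z^*$ and $b\le(Z^*)^\alpha$ we get $Z_1\le Z^*$ and $Sb\le p(Z^*)^{1+\alpha}\le W$.

Suppose the conclusion fails at $Z^*$. Then $H\le LQ(Z^*)\le W/b$ by Fact 2, and Lemma 2 gives
$$Q(Z_1)\ge\epsilon\Big(\frac{Z_1}{h}\Big)^\alpha\frac{W}{LZ_1^\alpha}\ge\frac{2\rho W}{LZ_1^\alpha}.\qquad\blacksquare$$

We also need the familiar bounds for a single cache size [8]–[10]. We derive them here so that they cover recomputation in our model.

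**Lemma 3.** *Every fast schedule has $LQ(Z)=\Omega\big(W/Z^\alpha+(p^\alpha W)^{1/(1+\alpha)}\big)$.*

*Proof.* Parts (a), (b) and (d) of Lemma 1 give $Y\ge W/(8\tau^{\alpha/(1+\alpha)})$. For $\tau=\lceil(16cZ)^{1+\alpha}\rceil$, the quantity $p(K-1)Z\le cWZ/\tau$ is at most half of the right side. This gives the first term. For $\tau=T\le cW/p$ we have $K=1$, which gives the second. ∎

**Discussions:** The two sizes in Theorem 1 are fixed in advance. So a random choice among such schedules still loses a factor $\rho/2$ in expectation at one of them. Nor does it help to know both sizes if one schedule has to serve both, as on a machine with two levels of private cache.

The algorithms below take $(1+O(\delta))W/p$ steps, with an absolute hidden constant. We fix $\delta\in(0,1)$ small enough that they are fast. We then take the constants $\kappa_1$ and $\kappa_2$ sufficiently large, and finally $\kappa$.

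### B. LCS

**Lemma 4** ([5])**.** *Let $a\ge L$ and $Z\ge Z_0$. Given the top and left boundaries of an LCS rectangle with sides at most $a$, a sequential cache-oblivious algorithm computes its bottom and right boundaries with $O(a^2/(LZ)+a/L)$ misses. It evaluates each cell once and uses $O(a)$ words in a constant number of arrays.*

Our algorithm is the standard cyclic wavefront pipeline, with a suitable choice of width. Let
$$b_0=\lfloor\delta n/p\rfloor,\qquad b_1=\min\{n,\lfloor\delta m/p\rfloor\}.$$
For an integer $b\in[b_0,b_1]$, algorithm STRIPS$(b)$ divides the rows evenly into $p$ bands. It divides the columns into $\lceil m/b\rceil$ strips of width at most $b$. Processor $j\bmod p$ computes strip $j$. It computes the tile in band $i$ of that strip during round $i+j$, where $0\le i<p$. Each tile is cut into rectangles with sides at most $\lceil n/p\rceil$, which are computed by Lemma 4.

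Each strip keeps its current bottom boundary in an array. Each band keeps its current right boundary, including the corner value above it, in another array.

**Theorem 2.** *Let $m\ge n\ge pZ_0$. For fast schedules of the LCS recurrence,*
$$\mathrm{OPT}(Z)=\Theta\Big(\frac{nm}{LZ}+\frac{m+pn}{L}\Big),$$
*and the price of cache-obliviousness is $\Theta(\sqrt{\min\{p,m/n\}})$.*

*Proof.* **Cost of STRIPS:** A tile depends only on tiles of earlier rounds. No processor has two tiles in one round, because $i+j=i'+j'$ and $j\equiv j'\pmod p$ force $i=i'$. There are at most $m/b+p$ rounds, so
$$T\le\lceil n/p\rceil(m+pb)\le(1+\delta)^2W/p .$$

For every $Z\ge Z_0$, Lemma 4 gives
$$Q(Z)=O\Big(\frac WL\Big(\frac1Z+\frac1{b_0}\Big)\Big).\tag{1}$$
If $Z\ge\kappa_1b$, the symbols of a strip, its boundary array and the scratch space stay in cache for the whole strip. Each tile then fetches only the $O(n/(pL))$ lines of its band. A strip costs $O((b+n)/L)=O(n/L)$ misses, so
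$$Q(Z)=O\big(W/(Lb)\big)\qquad\text{for } Z\ge\kappa_1b.\tag{2}$$

**Cache-aware upper bound:** Let $b$ be the integer in $[b_0,b_1]$ closest to $\lfloor Z/\kappa_1\rfloor$. Use (1) if $Z<\kappa_1b_0$ and (2) otherwise. The result is $O((W/L)(1/Z+1/b_1))$, and $W/b_1=\Theta(m+pn)$.

**Cache-aware lower bound:** Lemma 3 gives the term $nm/(LZ)$, and reading $V$ gives $m/L$. The term $pn/L$ is a form of the tradeoff of Papadimitriou and Ullman [11]. We include a proof.

Let $\ell=\lceil32cm/p\rceil$. If $2\ell>n$, then $pn=O(m)$ and we are done. Otherwise the table contains a grid of at least $nm/(16\ell^2)$ disjoint squares of side $2\ell$. Call a cell *shared* if some evaluation of it is used by another processor. There are at most $LQ(Z)$ shared cells. Call a square *quiet* if it has fewer than $\ell$ of them.

In a quiet square, one of the last $\ell$ rows and at least $\ell$ columns have no shared cell. Take the first evaluation of the last cell of that row. Follow left operands along the row, and then upper operands along those columns. This finds at least $\ell^2$ evaluations inside the square, all on one processor. They occur in the interval from the first evaluation of the square's top-left cell to the first evaluation of its bottom-right cell.

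These intervals are disjoint for squares on a common top-left to bottom-right diagonal, and there are at most $m/\ell$ such diagonals. So at most $(m/\ell)(T/\ell^2)\le nm/(32\ell^2)$ squares are quiet. The other squares contain at least $nm/(32\ell)=\Omega(pn)$ shared cells.

**Lower bound on the price:** Take $S=n$ and $Z^*=\min\{n,m/p\}$. Then $p(Z^*)^2\le W$, and $\mathrm{OPT}(Z)=O(W/(LZ))$ for $Z\le Z^*$. Theorem 1 gives a ratio of
$$\Omega\big(\sqrt{pZ^*/n}\big)=\Omega\big(\sqrt{\min\{p,m/n\}}\big).$$
If its condition $\rho\ge1$ fails, this bound is a constant and holds trivially.

**Upper bound on the price:** Take $b=\lceil\sqrt{b_0b_1}\,\rceil$, which depends on neither $Z$ nor $L$. For $Z<\kappa_1b$, bound (1) is $O(b/b_0)$ times $W/(LZ)$. For larger $Z$, bound (2) is $O(b_1/b)$ times $W/(Lb_1)$. Both factors are $O(\sqrt{b_1/b_0})=O(\sqrt{\min\{p,m/n\}})$. ∎

**Corollary 1.** *Let $m\ge n\ge pZ_0$. Fast cache-aware schedules attain $O(nm/(LZ))$ misses for all $Z\in[Z_0,Z^*]$ if and only if $Z^*=O(\min\{n,m/p\})$. A single fast schedule does so if and only if $Z^*=O(n/p)$.*

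*Proof.* The first claim follows from the formula for $\mathrm{OPT}$. For the second, STRIPS$(b_0)$ suffices by (1). Conversely, the first claim lets us shrink $Z^*$ by a constant factor so that $p(Z^*)^2\le W$. Theorem 1 then bounds $pZ^*/n$ by a constant. ∎

**Discussions:** For $m=n$, the case treated in [3] and covered by the upper bound of [6], the two ranges coincide and the price is constant. For $m\ge pn$, a cache-aware algorithm matches the sequential cache complexity at every $Z\ge Z_0$, while every fast PACO algorithm loses a factor $\Omega(\sqrt p)$ at some size. The theorem concerns the recurrence. It does not cover methods that use further algebraic structure of LCS, such as that of Krusche and Tiskin [19].

### C. MM

We treat MM together with the main subroutine of 1D. For $d\in\{2,3\}$, a *$d$-box* of side $s$ has $s^{d-1}$ outputs with $s$ terms each, and the last coordinate indexes the terms. A 3-box is a square MM, stored in row-major order. A 2-box updates one interval of $D$ from an earlier, finished interval. Note that $\alpha=1/(d-1)$ and $\beta=d(d-1)$.

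**Lemma 5** ([1], [5], [7])**.** *Let $a\ge L$ and $Z\ge Z_0$. A sequential cache-oblivious algorithm computes a $d$-box with sides at most $a$ in place, evaluating each term once, with $O(a^d/(LZ^\alpha)+a^{d-1}/L)$ misses. The same holds, with the bound for $d=2$, for a 1D instance of length at most $a$.*

Algorithm ROTATE combines the cyclic shifts of Cannon [13] with the partial replication of 2.5D algorithms [14]. Let
$$q_0=\lceil(p/\delta)^{1/d}\rceil,\qquad q_1=\lceil(p/\delta)^{\alpha}\rceil .$$
Its parameters are integers $q\in[q_0,q_1]$ and $\lambda\in[1,p^{1/d}]$. Let $g\ge1$ be the least power of two with $\lambda(gq)^{d-1}\ge p$. Put $G=g^{d-1}$, $b=s/q$ and $a=b/g$.

1. Divide each axis evenly into $gq$ intervals of length about $a$. Groups of $g$ consecutive intervals define $q^d$ *cubes* of side about $b$. Each cube consists of $G$ *pencils*, which have length about $b$ along the last axis and about $a$ along the others. Number the pencils in Morton (recursive quadrant) order for $d=3$, and from left to right for $d=2$.
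2. List the cubes layer by layer along the last axis, in the same order within each layer. Cut the list into batches of at most $p$. Run the batches one after another, with one cube per processor.
3. Keep $\lambda$ output arrays: the real one, and $\lambda-1$ more that start at the semiring's zero. A batch has at most $\lceil p/q^{d-1}\rceil\le\lambda G$ cubes with the same outputs. Number them $y=0,1,\dots$. In round $t=0,\dots,G-1$ of the batch, cube $y$ adds its pencil $(t+y)\bmod G$ into array $\lfloor y/G\rfloor$. A pencil is computed by $g$ calls to Lemma 5.
4. Add the $\lambda$ arrays, giving each processor an equal contiguous share of the outputs.

In any round, two cubes with the same outputs use different arrays or different pencil numbers. So the algorithm has no data race.

**Lemma 6.** *Let $s\ge\kappa_2Lp^\alpha$ and $Z\ge Z_0$, and put*
$$F(Z)=\frac{s^d}{LZ^\alpha}+\frac{p^{1/d}s^{d-1}}{L}.$$
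*ROTATE takes $(1+O(\delta))s^d/p$ steps and space $\lambda s^{d-1}$. Moreover:*

*(a) For $\lambda=1$ and each $Z$, some $q$ gives $Q(Z)=O(F(Z))$.*

*(b) For each $\lambda$, some $q$ independent of $Z$ and $L$ gives $Q(Z)=O(\rho F(Z))$ for all $Z$, where $\rho=(p^{1/d}/\lambda)^{1/\beta}$.*

*Proof.* **Computation:** By the choice of $g$,
$$g\le\max\{1,\;2(p/\lambda)^\alpha/q\}.\tag{3}$$
So $gq\le2q_1$, and $a\ge L/\delta$ when $\kappa_2$ is large. There are $\lceil q^d/p\rceil\le(1+\delta)q^d/p$ batches, each taking at most $(1+\delta)^db^d$ steps.

We have $s^{d-1}\ge pL$ and $\lambda\le q\le\delta s$. Initializing and adding the arrays therefore takes $O(\lambda s^{d-1}/p)=O(\delta s^d/p)$ steps and $O(\lambda s^{d-1}/L)=O(s^d/(Lb))$ misses.

**Communication:** For every $Z$, Lemma 5 gives
$$Q(Z)=O\Big(\frac{s^d}{L}\Big(\frac1{Z^\alpha}+\frac1a\Big)\Big).\tag{4}$$
We claim that also
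$$Q(Z)=O\Big(\frac{s^d}{L}\Big(\frac1b+\frac{b^{d-2}}{Z}\Big)\Big)\qquad\text{for }Z\ge\kappa_1ga^{d-1}.\tag{5}$$

For $d=2$ the condition is $Z\ge\kappa_1b$. The sources of a cube stay in cache, and each pencil fetches $O(a/L)$ lines of output. So a cube costs $O(b/L)$ misses.

For $d=3$, let $f\le g$ be the largest power of two with $\kappa_1fab\le Z$. Morton order lists the pencils in aligned $f\times f$ groups, and a cyclic shift splits at most one group into two runs. A run reads $O(fab)$ entries of $A$ and $B$, which stay in cache during the run. It updates $O(f^2a^2)=O(fab)$ outputs, each in one pencil. All these submatrices have rows of length at least $L$. Hence a group costs $O(fab/L)$ misses for $\Theta(f^2a^2b)$ terms. Since $fa\ge\min\{b,Z/(2\kappa_1b)\}$, claim (5) follows.

**Part (a):** Let $q'=\lceil s(\kappa_1/Z)^\alpha\rceil$. If $q'>q_1$, take $q=q_1$. Then $g=1$ and $1/a=O(Z^{-\alpha})$, so (4) suffices. Otherwise take $q=\max\{q',q_0\}$. Then $Z\ge\kappa_1b^{d-1}$, and (5) gives $O(qs^{d-1}/L)=O(F(Z))$.

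**Part (b):** Take $q=\lceil\rho(p/\delta)^{1/d}\rceil$. This lies in $[q_0,q_1]$, because $1\le\rho\le p^{1/\beta}$ and $1/\beta+1/d=\alpha$. Since $(p/\lambda)^\alpha=p^{1/d}\rho^d$, inequality (3) gives $g\le2\rho^{d-1}$, so $g^\alpha\le 2\rho$.

If $Z<\kappa_1ga^{d-1}$, then $1/a<(\kappa_1g/Z)^\alpha=O(\rho Z^{-\alpha})$, and (4) suffices. Otherwise use (5). Its first term has $1/b=O(\rho p^{1/d}/s)$. Its second term is $1/Z$ for $d=2$. For $d=3$ we have $Z\ge b^2/g$, so $b/Z\le\sqrt{g/Z}=O(\rho/\sqrt Z)$. ∎

**Theorem 3.** *Let $n^2\ge pZ_0$. For fast schedules of classic $n\times n$ MM,*
$$\mathrm{OPT}(Z)=\Theta\Big(\frac{n^3}{L\sqrt Z}+\frac{p^{1/3}n^2}{L}\Big),$$
*and a cache-aware algorithm attains this in place. With space $S\ge n^2$, the price of cache-obliviousness is $\Theta(1+(p^{1/3}n^2/S)^{1/6})$.*

*Proof.* Lemmas 3 and 6(a) give $\mathrm{OPT}$. Lemma 6(b) with $\lambda=\lfloor\min\{S/n^2,p^{1/3}\}\rfloor$ gives the upper bound on the price.

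For the lower bound, take $Z^*=n^2/p^{2/3}$. Then $p(Z^*)^{3/2}=W$, and $\mathrm{OPT}(Z)=O(W/(L\sqrt Z))$ for $Z\le Z^*$. Apply Theorem 1 with $pZ^*=p^{1/3}n^2$. As before, the bound is trivial if that theorem's condition $\rho\ge1$ fails. ∎

**Corollary 2.** *Consider rectangular MM with $nm\ge pZ_0$ and $\min\{n,m,k\}\ge(W/p)^{1/3}$. Suppose a fast schedule has*
$$Q(Z)=O\Big(\frac{W}{L\sqrt Z}+\frac{nm+nk+mk+p^{1/3}W^{2/3}}{L}\Big)$$
*for all $Z\ge Z_0$. Then its space, including the output, is $\Omega(p^{1/3}W^{2/3})$.*

*Proof.* Let $Z^*=(W/p)^{2/3}$. Each summand in the second numerator is at most $W/\sqrt{Z^*}$. So $Q(Z)=O(W/(L\sqrt Z))$ for $Z\le Z^*$, and Theorem 1 forces $pZ^*/S=O(1)$. ∎

**Discussions:** For these shapes, the cache bound and the space bound in Corollary 2 are those of the PACO MM algorithm in [3]. That algorithm is therefore space-optimal among fast cache-oblivious algorithms with its cache complexity.

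The tradeoff differs from the distributed-memory tradeoff of [9], [14]. There, copies of the inputs count as memory, and the bound applies to algorithms that know the memory size. Here, cached copies are free, and the need for space disappears once $Z$ is known.

Tang [15] gives an MM algorithm with $O(n^2)$ space and optimal *serial* cache complexity. By Theorem 3, no fixed fast schedule of such an algorithm has optimal parallel cache complexity at all sizes.

### D. 1D

We keep the usual recursion [3], [5]: solve the left half of an interval, update the right half by a 2-box, and solve the right half. The boxes run one after another, each by ROTATE. A box at depth $\ell=0,1,\dots$ uses only
$$p_\ell=\min\{p,\lceil p\,2^{-\ell/2}/\delta\rceil\}$$
processors. At depth $\ell_0=\lceil\log_2(p/\delta)\rceil$, each remaining interval is solved on one processor by Lemma 5.

**Theorem 4.** *Let $n\ge p^{3/2}Z_0$. For fast schedules of the 1D recurrence,*
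$$\mathrm{OPT}(Z)=\Theta\Big(\frac{n^2}{LZ}+\frac{p^{1/2}n}{L}\Big),$$
*and a cache-aware algorithm attains this in place. With space $S\ge n$, the price of cache-obliviousness is $\Theta(1+(p^{1/2}n/S)^{1/2})$.*

*Proof.* Depth $\ell<\ell_0$ has $2^\ell$ boxes with sides at most $s_\ell=\lceil(n+1)/2^{\ell+1}\rceil$. We treat each as a box of side $s_\ell$ and skip the missing terms. Since $2^\ell\le p/\delta$,
$$s_\ell/p_\ell\ge\delta^{3/2}n/(4p^{3/2})\ge\kappa_2L,$$
so Lemma 6 applies.

**Computation:** We have $2^\ell s_\ell^2\le(1+O(\delta))2^{-\ell-1}W$ and $1/p_\ell\le(1+\delta2^{\ell/2})/p$. The boxes therefore take at most
$$(1+O(\delta))\frac Wp\sum_{\ell\ge0}2^{-\ell-1}(1+\delta2^{\ell/2})=(1+O(\delta))\frac Wp$$
steps. The intervals at depth $\ell_0$ add $O(n^2/2^{\ell_0})=O(\delta W/p)$ steps.

**Communication:** Summing the function $F$ of Lemma 6 over all boxes gives two geometric series:
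$$\sum_{\ell<\ell_0}2^\ell\Big(\frac{s_\ell^2}{LZ}+\frac{p_\ell^{1/2}s_\ell}{L}\Big)=O\Big(\frac{n^2}{LZ}+\frac{p^{1/2}n}{L}\Big).$$
The intervals at depth $\ell_0$ add $O(n^2/(LZ)+n/L)$ misses. Lemma 6(a) now gives the in-place cache-aware bound, and Lemma 3 shows that it is optimal.

For the oblivious algorithm, use Lemma 6(b) with $\lambda_\ell=\lfloor\min\{S/n,p_\ell^{1/2}\}\rfloor$. The space in use is at most $n+(\lambda_\ell-1)s_\ell\le S$. Every box loses a factor of $O(1+(p^{1/2}n/S)^{1/2})$.

**Lower bound on the price:** Take $Z^*=n/\sqrt{2p}$. Then $p(Z^*)^2\le W$, and $\mathrm{OPT}(Z)=O(W/(LZ))$ for $Z\le Z^*$. Apply Theorem 1 as before. ∎

**Discussions:** The PACO 1D algorithm of [3] uses $O(p^{1/2}n\log n)$ temporary space, and its bound for large caches is $O(p^{1/2}n\log n/L)$. Under our stronger size assumption, Theorem 4 removes both logarithms. It also shows that an optimal PACO algorithm needs the remaining $\Theta(p^{1/2}n)$ space.

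## IV. Concluding Remarks

**More Related Works:** Brodal and Fagerberg [16] separate oblivious from aware algorithms for sequential permuting, and for sorting without a tall cache. They evaluate one algorithm at two line sizes. We borrow that device and apply it to two cache sizes. Bilardi and Peserico [17] construct DAGs for which no sequential schedule is optimal on all memory hierarchies. Bilardi et al. [18] show that broadcast has no network-oblivious algorithm that is optimal for all latencies. Blelloch et al. [23] address the competing demands of private and shared caches. In our setting each problem has an optimal sequential cache-oblivious algorithm, and the obstacle arises from requiring linear speedup on private caches.

Cole and Ramachandran [20] and Gu et al. [21] give upper bounds on parallel cache complexity under general and work-stealing schedulers, respectively. Guo et al. [22] recently gave a cache-oblivious parallel FFT.

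**Conclusions:** We have determined, up to constant factors, the price of cache-obliviousness for fast schedules of LCS, square MM and 1D under the size assumptions of Table I. The price is polynomial in $p$ for very unequal LCS instances and for in-place MM and 1D.

Our algorithms run in $cW/p$ steps for any fixed $c>1$, with constants that depend on $c$. We have not shown that the same upper bounds hold with the stricter $(1+o(1))$ balance of [3], although the lower bounds apply to it. We also leave open the corresponding tradeoffs for GAP and for Strassen's algorithm.
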